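# LOCAL LINEAR FITTING UNDER NEAR EPOCH DEPENDENCE: A SHORT PROOF OF THE UNIFORM RATES UNDER CORRECTED CONDITIONS

Claude

*Autonomous unpublished manuscript*

Local linear fitting is a standard way to estimate a regression function from time series data. Li, Lu, and Linton (2012, *Econometric Theory* 28, 935–958) stated weak and strong uniform rates for it, over expanding sets, under near epoch dependence. We show that these theorems are false as printed, and we give a short proof of corrected versions with the same rates over the same sets. For kernel averages we add conditional moment bounds and, for the weak rate only, a condition that holds whenever the ratio of successive bandwidths is bounded below. For the local linear estimator we also restrict the infimum of the density, the tails of the kernel, the local growth of the curvature, and either the size of the regression function or the behavior of the residuals. The proof uses no coupling and quotes no exponential inequality. Mixing enters only through the classical covariance inequality.

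## 1. INTRODUCTION

Local linear fitting (Fan and Gijbels, 1996) is often the first step of a semiparametric procedure, and its error must then be controlled uniformly. For near epoch dependent (NED) data, Lu and Linton (2007) found its pointwise limit distribution, and Li, Lu, and Linton (2012; hereafter LLL) gave uniform rates. This paper corrects the hypotheses of the uniform results and simplifies their proof.

Uniform rates under $\alpha$-mixing were obtained by Liebscher (1996), Masry (1996), and Hansen (2008), among others. When mixing is only polynomial, the usual proofs rest on a Bernstein inequality that is derived by coupling blocks of observations with independent blocks. Hansen (2008) and, recently, Matsuoka and Torrent (2026) use the inequality of Rio (1995a) and Liebscher (1996). LLL use that of Bosq (1998), which depends on the coupling theorem of Bradley (1983).

The setting of LLL is as follows. Let $\{\varepsilon_t\}$ be strictly stationary, and let $(Y_t,X_t)\in\mathbb R\times\mathbb R^d$ be a fixed measurable function of $(\varepsilon_t,\varepsilon_{t-1},\ldots)$. The mixing coefficient of two $\sigma$-fields is the supremum of $|\mathsf P(A\cap B)-\mathsf P(A)\mathsf P(B)|$ over $A$ in the first and $B$ in the second. Write $\alpha_t$ for that of $\sigma(\varepsilon_s:s\le0)$ and $\sigma(\varepsilon_s:s\ge t)$.

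**DEFINITION 1.** *For each $m\ge1$, let $(Y_t^{(m)},X_t^{(m)})$ be a fixed measurable function of $(\varepsilon_t,\ldots,\varepsilon_{t-m+1})$. The stability coefficients are*
$$v_\nu(m)=\mathbb E|Y_t-Y_t^{(m)}|^\nu+\mathbb E\|X_t-X_t^{(m)}\|^\nu ,$$
*and the process is NED in $L_\nu$ if $v_\nu(m)\to0$.*

The notion goes back to Ibragimov (1962). Andrews (1995) and Jenish (2012) obtained slower uniform rates under NED by Fourier inversion of the kernel. Yuan and Spindler (2022) proved Bernstein inequalities for NED random fields and applied them to local linear fitting.

The four theorems of LLL cannot be proved exactly as printed, because they fail even for independent data (Section 4). We prove their conclusions under their conditions together with supplementary ones, S1–S5. The strong rate for kernel averages needs only conditional moment bounds (S1). The weak rate also needs S2, which every power or logarithmic bandwidth satisfies. Conditions S3–S5 concern the denominator, the bias, and the residuals of the local linear estimator. We show that neither S1 nor S4 can be deleted. We do not claim that the other three are necessary, and we do not treat the application in Section 4 of LLL.

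Our proof is simpler than that of LLL in three respects.

1. The Bernstein inequality and the coupling behind it are replaced by a few lines of calculus (Lemma A.1). Chernoff's argument is awkward under mixing because the covariance inequality involves the size of the exponential of a partial sum. We use $\log(1+e^s)$ instead of $e^s$. It is just as small for negative $s$, but its derivative never exceeds 1.
2. Covariances are summed only for the truncated observed process, whose regressors have densities. The inequality $U^2\le V^2+2|U-V|$, valid for $|U|\le1$, transfers the result to the approximating process. This replaces the seven-term variance calculation in Lemma A.5 of LLL.
3. Truncation, discretization, and NED approximation produce one remainder, which does not depend on the evaluation point. A single inequality, (B.3), then gives the strong rate, the weak rate, and a bound on the expected supremum of a kernel average.

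Blocking, covering, and approximation by a mixing process are standard, and we take them from the papers above. Our truncation level, block length, and division of the lags adapt those of Hansen (2008). The logarithmic potential is borrowed from the analysis of exponential weights (Cesa-Bianchi and Lugosi, 2006, Ch. 2). Summing the increments of a smooth function under mixing is familiar from Lindeberg's method (Rio, 1995b). Dedecker and Merlevède (2016) avoid coupling differently, by martingale approximation and a Rosenthal inequality.

Section 2 states the results for local linear fitting, Section 3 states those for kernel averages, and Section 4 gives the counterexamples. Appendix A contains three lemmas, and Appendix B proves the theorems.

## 2. UNIFORM RATES FOR LOCAL LINEAR FITTING

Let $g(x)=\mathbb E(Y_t\mid X_t=x)$ and $e_t=Y_t-g(X_t)$, and let $f$ be the density of $X_t$. Given a kernel $K$ and a bandwidth $h=h_T$, put $u_t=(X_t-x)/h$, $z(u)=(1,u^\top)^\top$, and
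$$\mathbf S(x)=\frac1{Th^d}\sum_{t=1}^TK(u_t)z(u_t)z(u_t)^\top .$$
The local linear estimator is
$$\hat g(x)=(1,0,\ldots,0)\,\mathbf S(x)^{-1}\frac1{Th^d}\sum_{t=1}^TK(u_t)z(u_t)Y_t. \tag{2.1}$$
We study it on the ball $\mathcal B_T=\{x:\|x\|\le C_T\}$, where $C_T=(\log T)^{\tau_*}T^{\tau_0}$ and $\tau_*,\tau_0\ge0$. Fix $p>2$, and set
$$a_T(f)=\inf_{\mathcal B_T}f>0,\qquad b_T(g)=\sup_{\mathcal B_T}\|fg''\|,$$
$$\rho_T=\Big(\frac{\log T}{Th^d}\Big)^{1/2},\qquad M_T=\frac{T^{-1/p}}{\rho_T}.$$
The letters $C$ and $c$ denote positive constants that may change from line to line.

The conditions of LLL, with $p$ for their $p_0$ and $\theta$ for their $\theta_0$, are the following. In A1 we relax their requirement that $K$ be positive.

**A1.** $K$ is nonnegative, bounded, and Lipschitz, $K(0)>0$, and $\int\|u\|^2K(u)\,du<\infty$.

**A2.** (a) $f$ is continuous, and $(X_0,X_j)$ has a density $f_{0j}\le C$ for all $j$ from some $j^*$ on. (b) $g$ is twice continuously differentiable.

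**A3.** (a) $\{(Y_t,X_t)\}$ is NED in $L_p$, and $\mathbb E|Y_t|^p<\infty$. (b) $\alpha_t\le Ct^{-\theta}$, where
$$\theta>\beta_1=\Big(\frac{3p+6}{4p}+\big(\tfrac12+\tau_0\big)d\Big)\Big/\Big(\frac12-\frac1p\Big).$$

**A4.** (a) There are integers $m_T\to\infty$ and $M_T^*$ such that $m_T=o(M_T^*)$, $M_T^*=o(M_T)$, $M_T^*h^d\to0$, $(M_T^*)^{1-\theta(p-2)/(p+2)}h^{-d}\to0$, and
$$v_1(m_T)=O(\rho_Th^{d+1}),\qquad v_2(m_T)^{1/2}+\big(v_1(m_T)/h\big)^{1-2/p}=o(h^{2d}). \tag{2.2}$$
(b) $h\to0$ and, with $\beta_2=(7+2d)d/4$ and $\beta_3=(2\tau_*-1)d/2+1/4$,
$$\Gamma_T:=(\log T)^{\theta/2+\beta_3}\,h^{-\theta d/2-\beta_2}\,T^{(\beta_1-\theta)(1/2-1/p)}\to0 .$$

For the strong rates LLL also assume that, for some $s_1>2p$ and $\varsigma>0$,
$$\mathbb E|Y_t|^{s_1}<\infty,\qquad \frac{v_1(m_T)}{\rho_Th^{d+1}}+\Gamma_T=O\Big(\frac1{T(\log T)^{1+\varsigma}}\Big). \tag{2.3}$$

The supplementary conditions are these.

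**S1.** For all $x,x'$ and all $j\ge j^*$,
$$\mathbb E(1+Y_0^2\mid X_0=x)f(x)\le C,\qquad \mathbb E\big(|Y_0Y_j|\mid X_0=x,X_j=x'\big)f_{0j}(x,x')\le C .$$

**S2.** Either $\inf_Th_{T+1}/h_T>0$, or $\mathbb E\big(|Y_0|\,\|X_0-X_0^{(m)}\|\big)=O(v_1(m))$.

**S3.** $\rho_T=o(a_T(f))$.

**S4.** For some $k\ge0$, the function $(1+\|u\|)^{2k+3}K(u)$ is bounded, integrable, and Lipschitz, and for large $T$,
$$f(x+hw)\,\|g''(x+shu)\|\le C\,b_T(g)(1+\|u\|)^k(1+\|w\|)^k$$
whenever $x\in\mathcal B_T$, $0\le s\le1$, and $K(u)K(w)>0$.

**S5.** Either $\sup_{\mathcal B_T}(|g|+h\|g'\|)=O(1)$, or those of A3, A4, S1, S2, and (2.3) that the theorem assumes hold also for $\{(e_t,X_t)\}$.

**Remark 2.1.** Each supplementary condition addresses a step in the proof of LLL. Equation numbers in this remark are theirs. Bounds like S1, which is modeled on Assumption 2 of Hansen (2008), are used in (A.17) and (A.23). The step from (A.7) to (A.8) treats $|Y_t|\,\|X_t-X_t^{(m)}\|$ as having average of order $v_1(m)$. That is the second alternative in S2, and the first alternative lets us do without it. Condition S3 permits the inversion behind (B.14), and when it fails the asserted bound does not tend to zero. Condition S4 justifies the Taylor estimate (B.13) and the use of polynomial multiples of $K$ as kernels. The second alternative in S5 is used for (B.15) and (B.16).

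We begin with the weak rate.

**THEOREM 2.1.** *Under A1–A4 and S1–S5,*
$$\sup_{x\in\mathcal B_T}|\hat g(x)-g(x)|=O_P\Big(\frac{\rho_T+b_T(g)h^2}{a_T(f)}\Big). \tag{2.4}$$

**Remark 2.2.** Suppose that $g''$ does not vanish on all the balls, so that $b_T(g)\ge c$ for large $T$. If $C_T$ is constant and $K$ has compact support, then S3–S5 hold automatically. For a power bandwidth, S1 is then the only addition.

For general $C_T$ and a Gaussian or compactly supported kernel, S4 holds if $\|g''(y)\|\le C(1+\|y\|)^k$ and $f(y)\le C(1+\|y\|)^{-k}$ for some $k\ge0$. This follows from
$$1+\|x+shu\|\le(1+\|x+hw\|)(1+\|u\|)(1+\|w\|).$$
If $g$ is Lipschitz, the approximants $Y_t^{(m)}-g(X_t^{(m)})$ show that $e_t$ inherits A3, A4, and (2.3) from $Y_t$.

The strong rate does not need S2.

**THEOREM 2.2.** *Under A1–A4, (2.3), S1, and S3–S5,*
$$\sup_{x\in\mathcal B_T}|\hat g(x)-g(x)|=O\Big(\frac{\rho_T+b_T(g)h^2}{a_T(f)}\Big)\quad a.s.$$

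## 3. GENERAL RESULTS FOR KERNEL AVERAGES

Both theorems follow from bounds on
$$W_T(x)=\frac1{Th^d}\sum_{t=1}^TY_tK_T\Big(\frac{X_t-x}h\Big). \tag{3.1}$$
We impose the condition of LLL on the weight function, reading all its bounds as uniform in $T$.

**A5.** $\sup|K_T|$, $\int|K_T|$, and the Lipschitz constant of $K_T:\mathbb R^d\to\mathbb R$ are at most $C$.

**THEOREM 3.1.** *Under A2(a), A3–A5, S1, and S2,*
$$\mathbb E\sup_{x\in\mathcal B_T}|W_T(x)-\mathbb EW_T(x)|=O(\rho_T).$$
*In particular, the supremum is $O_P(\rho_T)$.*

**THEOREM 3.2.** *Under A2(a), A3–A5, (2.3), and S1,*
$$\sup_{x\in\mathcal B_T}|W_T(x)-\mathbb EW_T(x)|=O(\rho_T)\quad a.s.$$

## 4. TWO COUNTEREXAMPLES

This section explains why the hypotheses had to change. It is not used in the proofs of the theorems.

**PROPOSITION 4.1.** *If S1 is deleted, all four theorems are false, even as statements in probability. If S4 is deleted, the same is true of Theorems 2.1 and 2.2.*

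**Proof.** Let $d=1$, and let $\varepsilon_t=(X_t,\eta_t)$ be independent standard normal vectors. Let $K=K_T$ be the standard normal density, and take
$$C_T=1,\quad p=3,\quad s_1=7,\quad h=T^{-1/8},\quad m_T=\lceil T^{1/30}\rceil,\quad M_T^*=\lceil T^{1/20}\rceil .$$
In both examples $Y_t$ is a function of $\varepsilon_t$ with seven moments, and $g$ is twice continuously differentiable. The mixing and stability coefficients vanish. Hence A1–A5 and (2.3) hold for large $\theta$, as do S2, S3, and S5. Computing means and variances shows that $\mathbf S(x)\to f(x)I$ in probability for fixed $x$.

(i) Let $Y_t=|X_t|^{-1/8}\eta_t$. Then $g=0$ and S4 holds. With probability tending to 1, at least $cTh$ observations have $|X_t|\le h$, and each of them has weight at least $c/(Th)$ in both $W_T(0)$ and $\hat g(0)$. Given the regressors, these two statistics are then centered normal with variance at least $ch^{-1/4}/(Th)$. Since $h^{-1/4}/\log T\to\infty$, neither is $O_P(\rho_T)$.

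(ii) Let $Y_t=g(X_t)$ with $g(x)=(x-1)_+^3$. Then S1 holds and $b_T(g)=0$, so (2.4) would give $\hat g(1)=O_P(\rho_T)$. At $x=1$ we have $Y_t=h^3(u_t)_+^3$, so (2.1) gives $h^{-3}\hat g(1)\to\int u_+^3K(u)\,du>0$ in probability. This is a contradiction, because $h^3/\rho_T\to\infty$. ■

## APPENDIX A: Some Auxiliary Lemmas

We quote one fact about mixing, the covariance inequality of Ibragimov (1962) and Davydov (1968); see Hall and Heyde (1980, Thm. A.5 and Cor. A.2). If $\sigma(\xi)$ and $\sigma(\eta)$ have mixing coefficient at most $\alpha$, then
$$|\mathrm{Cov}(\xi,\eta)|\le8\alpha^{1-2/r}\|\xi\|_r\|\eta\|_r,\qquad 2<r\le\infty. \tag{A.1}$$

**LEMMA A.1.** *Let $U_1,\ldots,U_n$ be centered, with $|U_i|\le1$ and $\mathbb EU_i^2\le\sigma^2$. Suppose that for each $i$ the $\sigma$-fields generated by $(U_1,\ldots,U_{i-1})$ and by $U_i$ have mixing coefficient at most $\alpha$. Then, for every real $a$,*
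$$\mathbb E\Big(\sum_{i=1}^nU_i-n\sigma^2-a\Big)_+\le e^{-a}+22n\alpha .$$

**Proof.** Let $F(s)=\log(1+e^s)$. Then $s_+\le F(s)\le e^s$, $0\le F'\le1$, and
$$F(s+u)-F(s)=\log\big(1+F'(s)(e^u-1)\big)\le F'(s)(e^u-1).$$
Put $s_i=U_1+\cdots+U_i-i\sigma^2-a$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathbb Ee^{U_i-\sigma^2}\le1$. By (A.1) with $r=\infty$,
$$\mathbb EF(s_i)-\mathbb EF(s_{i-1})\le\mathrm{Cov}\big(F'(s_{i-1}),e^{U_i-\sigma^2}\big)\le8e\alpha\le22\alpha .$$
Sum over $i$, and use $F(s_0)\le e^{-a}$. ■

From now on A2(a), A3–A5, and S1 are in force, $T$ is large, and constants do not depend on $T$, $x$, or the lag. Write $\rho=\rho_T$ and
$$H=h^{-d},\qquad\delta=\rho h^d,\qquad\Delta=\delta^{-1/(p-1)},\qquad L=\lceil1/(\rho\Delta)\rceil .$$
Here $\delta$ is the error that we can afford in each summand, $\Delta$ is the truncation level, and $L$ is the block length. By A4(a), $M_T\to\infty$. Since $\delta=M_TT^{1/p-1}\log T\le(\log T/T)^{1/2}$, we obtain
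$$\rho\delta=\frac{\log T}T,\qquad T^{1/(2p)}\le\Delta\le T^{1/p},\qquad M_T\le L\le\frac2{\rho\Delta},\qquad m_T\le\frac{\min(L,H)}2. \tag{A.2}$$

Let $\bar Y_t=\max(-\Delta,\min(Y_t,\Delta))$ and $Z_t(x)=\bar Y_tK_T((X_t-x)/h)$. Define $Z_t^{(m)}(x)$ in the same way from $(Y_t^{(m)},X_t^{(m)})$. By A5,
$$\sup_x|Z_t(x)-Z_t^{(m)}(x)|\le CD_t^{(m)}, \tag{A.3}$$
where
$$D_t^{(m)}=|Y_t-Y_t^{(m)}|+|\bar Y_t|\min\big(1,\|X_t-X_t^{(m)}\|/h\big).$$
The next lemma selects $m$.

**LEMMA A.2.** *Assume S2 or (2.3).*

*(a) There is $m\le L/2$ with $\mathbb ED_0^{(m)}\le C\delta$. Under (2.3), one may take $m=m_T$.*

*(b) For each $j>H$ there is $m\le j/2$ with $\mathbb E|Y_0^{(m)}|^p\le C$ and*
$$\mathbb E\big[(1+|\bar Y_0|)D_j^{(m)}\big]\le C(j^{-2}+\Delta\delta).$$

**Proof.** Every $m$ below equals $m_{T'}$ for some $T'\ge T$, so A3(a) gives $\mathbb E|Y_0^{(m)}|^p\le C$.

The mean of $D_0^{(m_T)}$ is at most $Cv_1(m_T)/h$ under the second alternative in S2, and at most $\Delta v_1(m_T)/h\le C\Delta\delta/T$ under (2.3). Both bounds are $O(\delta)$. As $|\bar Y_0|\le\Delta$, the choice $m=m_T$ proves (a) and (b) in these cases.

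Now let $\inf h_{T+1}/h_T>0$. We claim that for each $n\ge\min(L,H)$ there is $m\le n/2$ with
$$v_2(m)^{1/2}+\big(v_1(m)/h\big)^{1-2/p}\le C\max(n,H)^{-2}. \tag{A.4}$$
If $n\le H$, take $m=m_T$ and use (2.2). If $n>H$, let $T'\ge T$ be the last index with $h_{T'}^{-d}\le n$. Then $m_{T'}\le n/2$ and $h_{T'}^d\le Ch_{T'+1}^d\le C/n\le Ch^d$. So (2.2) at $T'$ gives (A.4) with $m=m_{T'}$.

The minimum in $D_t^{(m)}$ lies in $[0,1]$, so its $L_r$-norm is at most $(v_1(m)/h)^{1/r}$ for $r\ge1$. By Hölder's inequality, the last expectation in (b) is therefore at most $C$ times the left side of (A.4). Taking $n=j$ proves (b).

For (a), take $n=L$. Since $LH\ge1/(\Delta\delta)=\Delta^{p-2}$, (A.4) gives $v_1(m)/h\le C\Delta^{-p}$. By Hölder's inequality again,
$$\mathbb ED_0^{(m)}\le v_1(m)+C\big(v_1(m)/h\big)^{1-1/p}\le C\Delta^{1-p}=C\delta.\qquad■$$

**LEMMA A.3.** *Assume S2 or (2.3). Then, uniformly in $x$,*
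$$\sum_{j=0}^L|\mathrm{Cov}(Z_0(x),Z_j(x))|\le Ch^d.$$

**Proof.** By S1, A5, and a change of variables, $\mathbb E|Z_0|+\mathbb EZ_0^2\le Ch^d$, and $\mathbb E|Z_0Z_j|\le Ch^{2d}$ for $j\ge j^*$. Thus the lags $j\le H$ contribute $O(h^d)$.

For $j>H$, take $m$ from Lemma A.2(b). Condition A3(b) implies $\theta(1-2/p)>2$. By (A.1) with $r=p$ and by (A.3),
$$|\mathrm{Cov}(Z_0,Z_j)|\le|\mathrm{Cov}(Z_0,Z_j^{(m)})|+C\,\mathbb E\big[(1+|\bar Y_0|)D_j^{(m)}\big]\le C(j^{-2}+\Delta\delta).$$
The sum over $H<j\le L$ is at most $C(H^{-1}+L\Delta\delta)$, which is $O(h^d)$ by (A.2). ■

## APPENDIX B: Proofs of the Theorems

We treat kernel averages first and then deduce the results of Section 2.

**Proof of Theorem 3.1.** Take $m$ from Lemma A.2(a), and put $N=(C_T/(h\delta))^d$. Choose a set $\mathcal G$ of at most $CN$ points such that each $x\in\mathcal B_T$ is within $h\delta$ of some $x'\in\mathcal G$. Since $h\ge\delta\ge1/T$, we have $\log N\le C\log T$. For such a pair $x,x'$, A5 and (A.3) give
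$$\Big|Y_tK_T\Big(\frac{X_t-x}h\Big)-Z_t^{(m)}(x')\Big|\le CR_t,\qquad R_t:=\delta|Y_t|+(|Y_t|-\Delta)_++D_t^{(m)}. \tag{B.1}$$
Because $\mathbb E(|Y_t|-\Delta)_+\le\Delta^{1-p}\mathbb E|Y_t|^p$, we have $\mathbb ER_t\le C\delta$.

Fix $x'\in\mathcal G$. Cut $\{1,\ldots,T\}$ into consecutive blocks $I_i$ of length $L$, the last possibly shorter, and put
$$U_i=c\rho\sum_{t\in I_i}\big(Z_t^{(m)}(x')-\mathbb EZ_t^{(m)}(x')\big).$$
Define $V_i$ in the same way from $Z_t(x')$. As $\rho L\Delta\le2$, we can fix $c$ so that $|U_i|\le1$. Then
$$U_i^2\le V_i^2+2U_i(U_i-V_i)\le V_i^2+2|U_i-V_i| .$$
Lemma A.3 and (A.3) therefore give
$$\mathbb EU_i^2\le C\rho^2Lh^d+C\rho L\delta\le CL\,\frac{\log T}T=:\sigma^2 .$$

There are at most $T/L$ blocks of each parity. Those of one parity depend on stretches of $\{\varepsilon_t\}$ that are at least $L/2$ apart. Apply Lemma A.1, with $\alpha=CL^{-\theta}$ and $a=\log(NT^2)$, to each parity, each sign, and each $x'\in\mathcal G$. Let $Q_T$ be the sum of all the resulting positive parts. Since $n\sigma^2+a\le C\log T$,
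$$\max_{x'\in\mathcal G}\Big|\sum_iU_i\Big|\le C\log T+Q_T,\qquad \mathbb EQ_T\le C\big(T^{-2}+NTL^{-\theta-1}\big)\le C(T^{-2}+\Gamma_T). \tag{B.2}$$
For the last step, substituting the definitions gives
$$\Gamma_T=NM_T^{-\theta}\cdot T^{3/4+3/(2p)}h^{-3d/4}(\log T)^{1/4}.$$
The factor after the dot exceeds $T/M_T=T^{1/2+1/p}h^{-d/2}(\log T)^{1/2}$, and $L\ge M_T$.

Finally, $1/(\rho Th^d)=1/(T\delta)=\rho/\log T$. So (B.1) and (B.2) yield
$$\frac1\rho\sup_{x\in\mathcal B_T}|W_T(x)-\mathbb EW_T(x)|\le C\Big(1+Q_T+\frac1{T\delta}\sum_{t=1}^TR_t\Big). \tag{B.3}$$
The right side has bounded expectation. ■

**Proof of Theorem 3.2.** Under (2.3), the lemmas give (B.2) and (B.3) with $m=m_T$. The series $\sum_T\mathbb EQ_T$ converges, so $Q_T\to0$ a.s. It remains to consider the three parts of $R_t$.

First, $T^{-1}\sum_{t\le T}|Y_t|$ is a.s. bounded, because the averages of an integrable stationary sequence converge a.s. (Birkhoff's theorem).

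Second, $\sum_t\mathsf P(|Y_t|^{2p}>t)<\infty$ and $\Delta\ge T^{1/(2p)}$. By the Borel–Cantelli lemma, a.s. $\max_{t\le T}|Y_t|\le\Delta$ for all large $T$.

Third, with $0/0=0$, the variable
$$\Xi=\sum_{l,t\ge1}\frac{|Y_t-Y_t^{(l)}|+\|X_t-X_t^{(l)}\|}{(lt)^{4/3}\,v_1(l)}$$
has finite mean, so it is a.s. finite. We have $v_1(m)\le Ch\delta/T$ by (2.3), and $\Delta m\le1/\rho\le T^{1/2}$ by (A.2). Hence
$$\frac1{T\delta}\sum_{t=1}^TD_t^{(m)}\le\frac{\Delta v_1(m)}{Th\delta}(mT)^{4/3}\,\Xi\le C\,\frac{(\Delta mT)^{4/3}}{T^2}\,\Xi\le C\,\Xi .$$
Thus the right side of (B.3) is a.s. bounded. ■

**Proof of Theorem 2.1.** All bounds below are uniform over $x\in\mathcal B_T$. Let $\kappa(u)=(1+\|u\|)^{k+3}K(u)$. This function and the entries of $Kzz^\top$ satisfy A5, since each is $(1+\|u\|)^{2k+3}K(u)$ times a bounded Lipschitz function. Theorem 3.1 applies to the constant response 1 as well as to $Y_t$.

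Put $\beta(x)=(g(x),hg'(x)^\top)^\top$. By (2.1), $\hat g(x)-g(x)$ is the first coordinate of $\mathbf S(x)^{-1}\Pi(x)$, where
$$\Pi(x)=\frac1{Th^d}\sum_{t=1}^TK(u_t)z(u_t)\big(Y_t-z(u_t)^\top\beta(x)\big).$$

We first bound $\mathbf S(x)^{-1}$. Choose $r\in(0,1]$ with $K\ge c$ on $\{\|u\|\le2r\}$, and let $B_x$ be the ball of radius $r$ centered at $-rx/C_T$. For $u\in B_x$ we have $\|u\|\le2r$ and $x+hu\in\mathcal B_T$. So, for unit vectors $\lambda$,
$$\lambda^\top\mathbb E\mathbf S(x)\lambda\ge c\,a_T(f)\int_{B_x}(\lambda^\top z(u))^2\,du\ge c\,a_T(f).$$
The last step holds because the integral is a positive continuous function of $\lambda$ and of the center, which both range over compact sets. Theorem 3.1 gives $\mathbf S-\mathbb E\mathbf S=O_P(\rho)$. By S3, with probability tending to 1, $\mathbf S(x)$ is invertible throughout $\mathcal B_T$ and
$$\|\mathbf S(x)^{-1}\|\le C/a_T(f). \tag{B.4}$$

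Next write $\Pi=\Pi_1+\Pi_2$, where $\Pi_1$ contains the residuals $e_t$ and $\Pi_2$ contains the remainders $g(X_t)-z(u_t)^\top\beta(x)$. Then $\mathbb E\Pi_1=0$. Put
$$\gamma(x)=\sup\big\{\|g''(x+shu)\|(1+\|u\|)^{-k}:0\le s\le1,\ K(u)>0\big\}.$$
Let $W^\kappa$ be the average (3.1) with response 1 and kernel $\kappa$. Taylor's theorem gives
$$\|\Pi_2(x)\|\le h^2\gamma(x)W^\kappa(x).$$
By S4, $\gamma(x)f(x+hw)\le Cb_T(g)(1+\|w\|)^k$ whenever $K(w)>0$. Integrating against $\kappa(w)$ gives $\gamma\,\mathbb EW^\kappa\le Cb_T(g)$, and taking $w=0$ gives $\gamma\le Cb_T(g)/a_T(f)$. Theorem 3.1 and S3 now show that
$$\mathbb E\|\Pi_2\|\le Cb_T(g)h^2,\qquad \Pi_2=O_P\big(b_T(g)h^2\big).$$

Under the second alternative in S5, Theorem 3.1 applied to $e_t$ gives $\Pi_1=O_P(\rho)$. Under the first, $\beta(x)$ is bounded, so each entry of $\Pi$ is a combination, with bounded coefficients, of averages (3.1) with responses $Y_t$ and 1. Hence $\Pi=\mathbb E\Pi_2+O_P(\rho)$. In both cases $\Pi=O_P(\rho+b_T(g)h^2)$, and (B.4) gives (2.4). ■

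**Proof of Theorem 2.2.** The preceding proof is deterministic apart from finitely many applications of Theorem 3.1. Use Theorem 3.2 in their place. Then each $O_P$ bound holds almost surely, and a.s. (B.4) holds for all large $T$. ■
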